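# Sharp Lower Bounds on Basket Option Prices for Lognormal Marginals and Other Convex Transforms of the Normal Law

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the sharp static-arbitrage lower bound on a basket call with positive weights when each asset price is distributed as an increasing convex function of a normal variable. This covers Black–Scholes marginals with any number of assets and arbitrary volatilities, maturity and strike. An optimal sub-replicating portfolio is long one call and short one put on each asset, and its strikes are found from a convex program with one variable per asset. A single joint distribution attains the bound at all strikes. The main step is a new joint mixability theorem, which we prove by a Brownian martingale argument. For the same marginals, we show that the convolution bound on worst-case Value-at-Risk is sharp at every level.

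KEYWORDS: Basket option; Static-arbitrage bound; Sub-replication; Joint mixability; Convex order

## 1 Introduction

A European basket call pays $(\sum_{i=1}^n w_iS_i(T)-K)^+$ at its maturity $T$. Vanilla options reveal the distribution of each asset price $S_i(T)$, but they say nothing about the dependence between the assets. They therefore determine a range of basket prices, whose end points are enforced by static hedges. This paper is about the lower end of that range and the portfolio that enforces it.

The upper end is well understood. It is attained by comonotone assets and hedged with one call per asset [12]. For the lower end, Hobson, Laurence and Wang [11] solve the case $n=2$, where the countermonotone model is optimal. That model has no analogue for $n\ge3$, and later work has been mostly computational. Linear programs are given by d'Aspremont and El Ghaoui [6] and by Peña et al. [15]. Cho, Kim and Lee [5] solve the problem with finitely many quotes in polynomial time, for integer weights and strikes of polynomial size. They test their method on Black–Scholes quotes and follow the bound as strikes are added, which raises the question of its value when all strikes are available. Recently, Abou Daya et al. [1] obtained closed forms in three special regimes. In lognormal examples with three and six assets, they find numerically that two strikes per asset come within 0.1% of the optimum. They describe the characterization of the lower bound for $n\ge3$ as open.

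The same problem is studied in risk aggregation. Bernard et al. [3], for identical marginals, and Jakobsons et al. [13], for different ones, propose a model for the smallest sum in convex order. In the tails, one variable is large while all the others are small. In the center, the sum is constant. Related bounds on quantiles are due to Embrechts and Puccetti [10] and Blanchet et al. [4]. The difficulty is to prove that the central parts of the marginals are *jointly mixable*, that is, that they can be coupled with a constant sum. Wang and Wang [17, 18] characterize joint mixability for monotone densities, and this yields sharpness for decreasing densities. The numerical results of [13] suggest that sharpness holds more widely. A lognormal density, however, decreases only to the right of its mode, and mixability of unimodal densities is among the open questions in [19].

In this paper, we solve the lower bound problem for every $n$, all positive weights and all strikes, provided that each asset price is an integrable, nondecreasing convex function of a normal variable in distribution. The assets may have different distributions, and no balance between their sizes is required. In particular, the case of Black–Scholes marginals is settled completely. The bound itself and the tail structure of the optimal model are, in equivalent forms, those of [3, 4, 13]. Our contribution is the proof that the bound is attained.

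The proof writes the central parts as an average of simpler ones of the same type. For this we use a Gaussian case of Eldan's stochastic localization [8], with the noise projected so as to keep one expectation fixed, as in [9]. Between the Brownian stages we raise the lower end point of a marginal, a step suggested by the Azéma–Yor embedding [2]. Ehrhard's inequality [7] controls the cost of this step.

Section 2.1 states the main result. Section 2.2 proves the mixability theorem, and Section 2.3 constructs the optimal model and hedge. Section 3 treats computation, finitely many quotes and Value-at-Risk. Section 4 concludes.

## 2 Solution Approach

### 2.1 Formulation and main result

Let $n\ge2$ and $X_i=w_iS_i(T)$. We write $Z$ for a standard normal variable, $\Phi$ for its distribution function, and $\Sigma(x)=x_1+\dots+x_n$.

**Assumption 1.** The weights are positive. Each $X_i$ has a finite mean and is distributed as $\psi_i(Z)$, where $\psi_i:\mathbb R\to[0,\infty)$ is nondecreasing, convex and not constant.

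**Assumption 2.** Calls and puts on each asset trade at all strikes without friction, and the interest rate is zero.

Assumption 1 says that $X_i$ is at least as skewed to the right as the normal law, in the sense of van Zwet [16]. Black–Scholes marginals correspond to $\psi_i(z)=w_iS_i(0)\exp(\sigma_i\sqrt T z-\sigma_i^2T/2)$.

More examples come from Ehrhard's inequality [7]. It states that, for a Gaussian measure $\gamma$, convex sets $E,F$ of positive measure and $0<\lambda<1$,

$$\Phi^{-1}\big(\gamma(\lambda E+(1-\lambda)F)\big)\ \ge\ \lambda\Phi^{-1}(\gamma(E))+(1-\lambda)\Phi^{-1}(\gamma(F)). \tag{1}$$

Let $f$ be convex and $G$ a Gaussian vector. Applying (1) to the sublevel sets of $f$ shows that $\Phi^{-1}(\mathsf P(f(G)\le x))$ is concave in $x$, so its inverse is convex. Hence Assumption 1 holds for every nonnegative, nonconstant, integrable convex function of a Gaussian vector. This includes exponential laws, Pareto laws with finite mean, and positive combinations of correlated lognormal variables. Thus $X_i$ may also be an average price, or a Black–Scholes sub-basket with known internal correlations.

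Let $\Pi$ be the set of joint distributions with the given marginals. The lower bound is

$$\ell(K)=\inf_{\pi\in\Pi}\mathsf E_\pi\big[(\Sigma-K)^+\big]. \tag{2}$$

Put $M=\sum_i\mathsf EX_i$, $C_i(k)=\mathsf E(X_i-k)^+$ and $P_i(k)=\mathsf E(k-X_i)^+$. Whenever $L\ge0$ and $\sum_ia_i+L=K$,

$$\sum_{i=1}^n\big[(x_i-a_i-L)^+-(a_i-x_i)^+\big]\ \le\ (\Sigma(x)-K)^+,\qquad x\in\mathbb R^n. \tag{3}$$

Indeed, if no $x_i$ exceeds $a_i+L$, the left side is at most zero. If $x_i>a_i+L$, then the $i$th term equals $x_i-a_i-L$, and the $j$th term is at most $x_j-a_j$ for every other $j$.

**Theorem 1** *Under Assumptions 1 and 2, for every $K\ge0$,*

$$\ell(K)=\max\Big\{\sum_{i=1}^n\big[C_i(a_i+L)-P_i(a_i)\big]\ :\ a\in\mathbb R^n_+,\ L\ge0,\ \sum_{i=1}^n a_i+L=K\Big\}. \tag{4}$$

*Moreover, a single $\pi^*\in\Pi$ attains (2) for all $K$. Under $\pi^*$, the basket is therefore the smallest possible in convex order.*

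The optimal strikes and the law of the basket under $\pi^*$ are given in Corollary 9. Some assumption on the marginals is necessary, since a smallest sum in convex order need not exist [3].

### 2.2 Mixing the central parts

In this subsection, $\psi_1,\dots,\psi_n:\mathbb R\to\mathbb R$ are arbitrary nondecreasing convex functions, possibly constant. The quantile function $Q_j=\psi_j\circ\Phi^{-1}$ is continuous on $(0,1)$. A *coupling* of $n$ finite measures of equal mass is a measure on $\mathbb R^n$ with these marginals. Inequalities between vectors are componentwise.

Write $|\beta|=\sum_i\beta_i$ and $\beta_{-j}=|\beta|-\beta_j$, and let

$$D=\{\beta\in(0,1)^n:|\beta|\le1\},\qquad q(\beta)=1-|\beta|.$$

One should think of $\beta_i$ as the probability that asset $i$ is high and all the others are low. Removing these events leaves asset $j$ with the quantile levels $[\beta_{-j},1-\beta_j]$. Let $\mu_j^\beta$ be the image under $Q_j$ of Lebesgue measure on this interval. We call $\mu^\beta=(\mu_1^\beta,\dots,\mu_n^\beta)$ the *window* at $\beta$. Each $\mu_j^\beta$ has mass $q(\beta)$ and end points

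$$a_j(\beta)=Q_j(\beta_{-j}),\qquad b_j(\beta)=Q_j(1-\beta_j).$$

Let $x^i(\beta)$ be the point whose $i$th coordinate is $b_i(\beta)$ and whose other coordinates are $a_j(\beta)$. Define

$$H_i(\beta)=\Sigma(x^i(\beta)),\qquad \mathfrak C_K=\{\beta\in D: H_i(\beta)\le K\text{ for all }i\},$$

$$J_K(\beta)=\sum_{j=1}^n\int_{\beta_{-j}}^{1-\beta_j}Q_j(u)\,du-Kq(\beta).$$

Thus $J_K(\beta)$ is the integral of $\Sigma-K$ under any coupling of the window. It vanishes when $q(\beta)=0$, and it is continuously differentiable with

$$\partial J_K/\partial\beta_i=K-H_i. \tag{5}$$

**Lemma 2** *In the coordinates $t_i=\Phi^{-1}(\beta_i)$, the set $D$ and the functions $H_i$ are convex.*

**Proof:** Let $Y_k(t_1,\dots,t_k)=\Phi^{-1}(\sum_{i\le k}\Phi(t_i))$, defined where the sum is less than one. The interval $[t_1,-t_2]$ has standard normal measure $1-\Phi(t_1)-\Phi(t_2)$. Hence (1), applied to intervals, shows that $Y_2$ is convex on its domain $\{t_1+t_2<0\}$. It is also increasing in each argument. Since $Y_1(t_1)=t_1$ and $Y_k=Y_2(Y_{k-1},t_k)$, induction shows that each $Y_k$ is convex on a convex domain.

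Now $D$ is the set where $Y_{n-1}(t_1,\dots,t_{n-1})+t_n\le0$, and

$$H_i=\psi_i(-t_i)+\sum_{j\ne i}\psi_j\big(Y_{n-1}((t_l)_{l\ne j})\big).$$

Both claims follow, because the $\psi_j$ are convex and nondecreasing. ■

We call a triple $s=(\psi,\beta,K)$ *admissible* if $\beta\in\mathfrak C_K$, $q(\beta)>0$ and $J_K(\beta)\le0$.

**Lemma 3** *If $(\psi,\beta,K)$ is admissible, then $J_K(\beta')\ge J_K(\beta)$ for all $\beta'\in D$ with $\beta'\ge\beta$.*

**Proof:** It is enough to consider a minimizer $\beta'$ of $J_K$ over this compact set. If $q(\beta')=0$, then $J_K(\beta')=0\ge J_K(\beta)$. Otherwise every coordinate of $\beta'$ can be increased, so (5) gives $\beta'\in\mathfrak C_K$. Join $\beta$ to $\beta'$ by a segment in the coordinates $t$. This path is nondecreasing in each coordinate, and it stays in $\mathfrak C_K$ by Lemma 2. By (5), $J_K$ is nondecreasing along it. ■

**Lemma 4** *Let $\beta\in D$ and $K\in\mathbb R$. There is $\beta'\in D$ with $\beta'\ge\beta$ such that*

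*(a) $q(\beta')=0$ or $\beta'\in\mathfrak C_K$;*

*(b) the measures $\mu_j^\beta-\mu_j^{\beta'}$ have a coupling concentrated on $\{\Sigma\ge K\}$.*

*The integral of $(\Sigma-K)^+$ under this coupling is $J_K(\beta)-J_K(\beta')$, which is therefore nonnegative.*

**Proof:** The set of $\beta'\ge\beta$ in $D$ that satisfy (b) contains $\beta$. It is compact, since the couplings live on a fixed compact box and weak limits preserve (b). Choose an element that maximizes $|\beta'|$.

Suppose that $q(\beta')>0$ and $H_i(\beta')>K$ for some $i$, and let $\mathbf e_i$ be the $i$th unit vector. For small $\eta>0$, consider the image of Lebesgue measure on $[0,\eta]$ under $r\mapsto x^i(\beta'+r\mathbf e_i)$. It is concentrated on $\{\Sigma>K\}$ and couples the measures $\mu_j^{\beta'}-\mu_j^{\beta'+\eta\mathbf e_i}$. Adding it to the coupling for $\beta'$ contradicts maximality. This proves (a). The last statement follows from the definition of $J_K$. ■

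The next theorem is the core of the paper.

**Theorem 5** *If $(\psi,\beta,K)$ is admissible, then the window $\mu^\beta$ has a coupling concentrated on $\{\Sigma\le K\}$. If also $J_K(\beta)=0$, this coupling is concentrated on $\{\Sigma=K\}$.*

For an admissible $s$, let $V(s)$ be the minimum of $\int(\Sigma-K)^+d\pi$ over the couplings $\pi$ of its window. The minimum is attained by compactness, and we must show that it is zero. Put $q(s)=q(\beta)$ and

$$L(s)=K-\sum_ja_j,\qquad \kappa_j(s)=\mu_j^\beta(\{a_j\}),\qquad W(s)=\sum_j\big(q(s)-\kappa_j(s)\big).$$

The condition $\beta\in\mathfrak C_K$ reads $b_j-a_j\le L$ for all $j$. Consequently $L\ge0$ and $0\le V\le(n-1)Lq$. Also $0\le W\le nq$. Fix $\varepsilon\in(0,1/2)$ and define

$$R(s)=V(s)-4\varepsilon L(s)q(s)-\varepsilon W(s).$$

We use two operations on admissible triples. The first applies when some marginal has no atom at its lower end point, and it creates one.

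**Lemma 6** *Let $s$ be admissible with $\kappa_k(s)=0$ for some $k$. Then either $R(s)\le0$, or there is an admissible $s'$ with*

$$q(s')\le q(s),\qquad L(s')\le L(s),\qquad R(s)\le R(s')-\varepsilon^2q(s).$$

**Proof:** Write $s=(\psi,\beta,K)$. Let $c=Q_k(\beta_{-k}+\varepsilon q)$ and $\Delta=c-a_k$, so that $0\le\Delta\le L$. Replace $\psi_k$ by $\max(\psi_k,c)$, keep the other functions, and set $K'=K+\varepsilon\Delta$. A tilde marks objects built from the new functions, which are again convex and nondecreasing.

On $[\beta_{-k},1-\beta_k]$ we have $0\le\tilde Q_k-Q_k\le\Delta$, and the difference vanishes outside an interval of length $\varepsilon q$. Hence

$$\tilde J_{K'}(\beta)\le J_K(\beta)\le0.$$

Apply Lemma 4 to $\tilde\psi$, $\beta$ and $K'$ to obtain $\beta'$. Since $\tilde Q_k\ge Q_k$, Lemma 3 for $s$ gives

$$\tilde J_{K'}(\beta')\ge J_K(\beta')-\varepsilon\Delta\, q(\beta')\ge J_K(\beta)-\varepsilon q\Delta.$$

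Therefore

$$0\le\tilde J_{K'}(\beta)-\tilde J_{K'}(\beta')\le\varepsilon q\Delta. \tag{6}$$

Suppose first that $q(\beta')>0$. Then $s'=(\tilde\psi,\beta',K')$ is admissible, by Lemma 4(a) and (6). Add an optimal coupling for $s'$ to the coupling of Lemma 4(b). The result couples $\tilde\mu^\beta$, and by (6) its integral of $(\Sigma-K')^+$ is at most $V(s')+\varepsilon q\Delta$. Passing from $K'$ to $K$ adds at most $\varepsilon q\Delta$. The measure $\tilde\mu_k^\beta$ is the image of $\mu_k^\beta$ under $x\mapsto\max(x,c)$, so we obtain a coupling of $\mu^\beta$ by lowering the $k$th coordinate at random. This does not increase the integral. Thus

$$V(s)\le V(s')+2\varepsilon q\Delta. \tag{7}$$

The lower end points of $s'$ satisfy $a_j'\ge a_j$ for all $j$, and $a_k'\ge c$. Hence $0\le L(s')\le L-(1-\varepsilon)\Delta\le L-\Delta/2$, and

$$4\varepsilon\big(Lq-L(s')q(s')\big)\ge2\varepsilon q\Delta. \tag{8}$$

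Finally, $q(s')-\kappa_j(s')$ is the length of the set of levels $u\in[\beta'_{-j},1-\beta'_j]$ with $\tilde Q_j(u)>a_j'$. For $j\ne k$ this is at most $q-\kappa_j(s)$. For $j=k$ it is at most $(1-\varepsilon)q$, whereas $q-\kappa_k(s)=q$. So $W(s')\le W(s)-\varepsilon q$. Together with (7) and (8), this gives the claim.

If $q(\beta')=0$, the argument for (7) gives $V(s)\le2\varepsilon q\Delta\le2\varepsilon Lq$, and so $R(s)\le0$. ■

The second operation applies when all the atoms are present. They allow the underlying normal laws to move while the end points of the window stay fixed.

**Lemma 7** *Let $s$ be admissible, with $V(s)>0$ and $\kappa_j(s)>0$ for all $j$. There are a stopping time $\tau\in(0,\infty]$ and random admissible triples $s_r$, defined for finite $r\in[0,\tau]$, such that $s_0=s$, $L(s_r)=L(s)$, and*

*(a) $q(s_{r\wedge\tau})$ and $W(s_{r\wedge\tau})$ are bounded martingales, and $V(s)\le\mathsf EV(s_{r\wedge\tau})$ for all $r$;*

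*(b) on $\{\tau<\infty\}$, we have $\kappa_k(s_\tau)=0$ for some $k$;*

*(c) on $\{\tau=\infty\}$, we have $V(s_r)\to0$ almost surely as $r\to\infty$.*

**Proof:** *A family of triples.* Let $z_j=\Phi^{-1}(1-\beta_j)$, and let $u_j$ be the largest $u\le z_j$ with $\psi_j(u)=a_j$. Since $\kappa_j(s)>0$, the function $\psi_j$ equals $a_j$ on an interval of positive length. Being convex and nondecreasing, it equals $a_j$ on all of $(-\infty,u_j]$. Since $V(s)>0$, we have $L>0$ and $u_j<z_j$ for at least one $j$. The numbers $a_j,b_j,u_j,z_j,K,L$ stay fixed throughout the proof.

For $m\in\mathbb R^n$ and $v\in(0,\infty)^n$, let $\gamma_j$ be the normal law with mean $m_j$ and variance $v_j$. Put

$$\hat\psi_j(z)=\psi_j(m_j+\sqrt{v_j}\,z),\qquad \hat\beta_j=\gamma_j((z_j,\infty)),\qquad \hat\kappa_j=\gamma_j((-\infty,u_j])-\sum_{i\ne j}\hat\beta_i.$$

Suppose that all $\hat\kappa_j\ge0$. For every $j$ we have $\hat q:=1-|\hat\beta|=\hat\kappa_j+\gamma_j((u_j,z_j])$, so $\hat q>0$. The window of the triple $(\hat\psi,\hat\beta,K)$ is

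$$\hat\mu_j=\hat\kappa_j\,\delta_{a_j}+\big(\text{image under }\psi_j\text{ of }\gamma_j\text{ restricted to }(u_j,z_j]\big). \tag{9}$$

Its end points are again $a_j$ and $b_j$, and its atom at $a_j$ has mass $\hat\kappa_j$. In particular, the conditions $H_i\le K$ still hold.

Let $g_j=\psi_j-a_j$ on $(-\infty,z_j]$ and $g_j=L$ on $(z_j,\infty)$. Set $G_j(m_j,v_j)=\int g_j\,d\gamma_j$. The value of $J_K$ for the new triple is

$$\sum_j\int(x-a_j)\,d\hat\mu_j-L\hat q=\sum_jG_j(m_j,v_j)-L. \tag{10}$$

Since $b_j-a_j\le L$, the function $g_j$ is nondecreasing, and it rises from $0$ to $L$. Hence $G_j$ is smooth and $\partial G_j/\partial m_j>0$.

*The process.* Let $\xi_j=\sqrt{v_j}\,\partial G_j/\partial m_j$, and let $A=I-\xi\xi^{\mathsf T}/\|\xi\|^2$ be the orthogonal projection onto $\xi^\perp$. For an $n$-dimensional Brownian motion $B$, solve

$$dm_j=\sqrt{v_j}\,(A\,dB)_j,\qquad dv_j=-v_jA_{jj}\,dr,\qquad m_j(0)=0,\quad v_j(0)=1.$$

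The coefficients are smooth. We have $e^{-r}\le v_j\le1$, and the quadratic variation of $m_j$ is $1-v_j$. So the solution exists for all time, and both $m_j$ and $v_j$ converge almost surely.

For a bounded Borel function $f$, the integral $F(m_j,v_j)=\int f\,d\gamma_j$ satisfies $\partial_vF=\frac12\partial_m^2F$. Itô's formula gives $dF=\partial_mF\,dm_j$, so $\int f\,d\gamma_j$ is a bounded martingale. In particular,

$$d\sum_jG_j=\xi^{\mathsf T}A\,dB=0,$$

and (10) keeps its initial value $J_K(\beta)\le0$.

Let $\tau$ be the first time at which some $\hat\kappa_k$ vanishes. For $r\le\tau$, let $s_r$ be the triple $(\hat\psi,\hat\beta,K)$ at time $r$. We have shown that $s_r$ is admissible, that $L(s_r)=L$, and that (b) holds.

*Proof of (a).* The quantities $\hat q$ and $\hat\kappa_j$ are linear combinations of integrals $\int f\,d\gamma_i$. This gives the claim for $q$ and $W$. By duality for marginal problems [14],

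$$V(s_r)=\sup\sum_j\int f_j\,d\hat\mu_j,$$

where the supremum is over continuous $f_j$ on $[a_j,b_j]$ with $\sum_jf_j(x_j)\le(\Sigma(x)-K)^+$. This family of functions does not depend on $r$. By (9), each sum on the right, stopped at $\tau$, is a bounded martingale. Taking expectations and then the supremum gives $V(s)\le\mathsf EV(s_{r\wedge\tau})$.

*Proof of (c).* For $i\ne j$ we have $A_{ii}+A_{jj}\ge1$, so $v_iv_j\le e^{-r}$. Hence at most one variance has a positive limit. Work on $\{\tau=\infty\}$. If $v_j\to0$, put $c_j=\psi_j(m_j(\infty))$. The function $\psi_j$ is continuous, and it is bounded on $(-\infty,z_j]$. So (9) gives

$$e_j:=\int|x-c_j|\,d\hat\mu_j\le\int_{(-\infty,z_j]}|\psi_j-c_j|\,d\gamma_j\longrightarrow0.$$

Suppose that all the variances tend to zero, and let $e=\sum_je_j$. Because (10) is nonpositive, $\hat q\,(\sum_jc_j-K)\le e$. Any coupling then shows that

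$$V(s_r)\le\hat q\,\Big(\sum_jc_j-K\Big)^++e\le2e\longrightarrow0.$$

Suppose instead that $v_k$ has a positive limit. Then so does $\hat\beta_k$. For $j\ne k$, the inequality $\hat\kappa_j\ge0$ gives $\gamma_j((-\infty,u_j])\ge\hat\beta_k$. This forces $m_j(\infty)\le u_j$, so $c_j=a_j$. Since $b_k+\sum_{j\ne k}a_j\le K$, we have $\Sigma(x)-K\le\sum_{j\ne k}(x_j-a_j)$ on the box $\prod_j[a_j,b_j]$. Hence $V(s_r)\le\sum_{j\ne k}e_j\to0$. ■

**Proof of Theorem 5:** Fix $L_0>0$. Let $\Theta$ be the supremum of $R(s)/q(s)$ over all admissible triples with $L(s)\le L_0$. It is at most $(n-1)L_0$. Suppose that $\Theta>0$, and put $\theta=\max(\Theta-\varepsilon^2,0)<\Theta$. We show that $R(s)\le\theta q(s)$ for every such triple, which is a contradiction.

If $V(s)=0$, then $R(s)\le0$. If some $\kappa_k(s)=0$, Lemma 6 gives either $R(s)\le0$ or

$$R(s)\le\Theta q(s')-\varepsilon^2q(s)\le\theta q(s).$$

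In the remaining case we apply Lemma 7. On $\{\tau<\infty\}$, the triple $s_\tau$ falls under the case just treated. Using also $R\le V$, we obtain

$$R(s)\le\mathsf ER(s_{r\wedge\tau})\le\theta\,\mathsf E\big[q(s_\tau);\tau\le r\big]+\mathsf E\big[V(s_r);\tau>r\big].$$

The first term is at most $\theta q(s)$ by (a). The second tends to zero as $r\to\infty$, by (c) and bounded convergence.

Therefore $\Theta\le0$. As $L_0$ is arbitrary, $V\le\varepsilon(4L+n)q$ for every admissible triple. Letting $\varepsilon\to0$ gives $V=0$. If $J_K(\beta)=0$, then $\Sigma-K$ is nonpositive and has integral zero under an optimal coupling, so it vanishes almost everywhere. ■

### 2.3 Constructing the optimal model

We now return to Assumption 1 and select the window to which Theorem 5 is applied. We have $Q_j\ge0$, and $Q_j(u)\to\infty$ as $u\to1$. Hence every $\mathfrak C_K$ is compact, and it is nonempty exactly when

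$$K\ge K_0:=\min_{\beta\in D}\max_iH_i(\beta).$$

**Proposition 8** *Under Assumption 1, the following hold.*

*(a) For $K\ge K_0$, the set $\mathfrak C_K$ has a least element $\beta(K)$, and $H_i(\beta(K))=K$ for all $i$.*

*(b) The map $K\mapsto\beta(K)$ is continuous and nonincreasing, and it tends to $0$ as $K\to\infty$. Also $q(\beta(K))>0$ for $K>K_0$.*

*(c) The function $K\mapsto J_K(\beta(K))$ is strictly decreasing and has a unique zero $K^*\ge K_0$.*

**Proof:** (a) The function $H_i$ is nondecreasing in $\beta_j$ for $j\ne i$. So $\mathfrak C_K$ is closed under componentwise minima, and a minimizer of $|\beta|$ over $\mathfrak C_K$ is its least element. If $H_i<K$ at that point, we could lower $\beta_i$ slightly and remain in $\mathfrak C_K$.

(b) The sets $\mathfrak C_K$ increase with $K$ and exhaust $D$, so $\beta(K)$ decreases to $0$. Let $t(K)$ denote $\beta(K)$ in the coordinates of Lemma 2. By that lemma, $\lambda t(K)+(1-\lambda)t(K')$ represents a point of $\mathfrak C_{\lambda K+(1-\lambda)K'}$ for $\lambda\in[0,1]$, and so it dominates the least one. Each $t_i(K)$ is thus convex, and $\beta$ is locally Lipschitz on $(K_0,\infty)$.

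The limit of $\beta(K)$ as $K\downarrow K_0$ lies in $\mathfrak C_{K_0}$ and is at most $\beta(K_0)$. It therefore equals $\beta(K_0)$. For $K>K_0$, part (a) shows that $\beta(K)\ne\beta(K_0)$, so $|\beta(K)|<|\beta(K_0)|\le1$.

(c) The function is continuous on $[K_0,\infty)$ and locally Lipschitz in the interior. By (5) and (a), its derivative is $-q(\beta(K))$ almost everywhere. So it decreases strictly to $-\infty$.

It remains to check its sign at $K_0$. Take $K<K_0$ and apply Lemma 4 to $\beta(K_0)$ and $K$. Since $\mathfrak C_K$ is empty, $q(\beta')=0$, and so $J_K(\beta(K_0))\ge J_K(\beta')=0$. Letting $K\uparrow K_0$ gives $J_{K_0}(\beta(K_0))\ge0$. ■

**Proof of Theorem 1:** Let $\beta^*=\beta(K^*)$. If $q(\beta^*)>0$, Theorem 5 provides a coupling $\pi_0$ of $\mu^{\beta^*}$ concentrated on $\{\Sigma=K^*\}$. If $q(\beta^*)=0$, let $\pi_0=0$. Define

$$\pi^*=\pi_0+\sum_{i=1}^n\int_{K^*}^\infty\delta_{x^i(\beta(k))}\,\big(-d\beta_i(k)\big). \tag{11}$$

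Consider the $j$th marginal. By Proposition 8(b), the term $i=j$ contributes the image under $Q_j$ of Lebesgue measure on $(1-\beta_j^*,1)$. The terms $i\ne j$ together contribute the image of Lebesgue measure on $(0,\beta^*_{-j})$. The measure $\pi_0$ supplies the remaining levels. Thus $\pi^*\in\Pi$. By Proposition 8(a), the point $x^i(\beta(k))$ has sum $k$, so $\Sigma\ge K^*$ under $\pi^*$.

In view of (3), it suffices to find, for each $K\ge0$, a feasible pair $(a,L)$ that makes (3) an equality $\pi^*$-almost surely.

If $K\le K^*$, take $L=0$ and any $a\in\mathbb R_+^n$ with sum $K$. Both sides of (3) then equal $\Sigma-K$.

If $K>K^*$, take $a_j=a_j(\beta(K))$, $b_j=b_j(\beta(K))$ and $L=K-\sum_ja_j$. Proposition 8(a) gives $b_j=a_j+L$ for every $j$, so $L\ge0$. At a point $x=x^i(\beta(k))$ with $k>K$, we have $x_i\ge b_i$ and $x_j\le a_j$ for $j\ne i$. There both sides of (3) equal $k-K$. The rest of the mass in (11) lies in $\prod_j[a_j,b_j]$ and has $\Sigma\le K$. There both sides vanish.

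Hence $\pi^*$ minimizes all call prices simultaneously. Since the mean of $\Sigma$ is fixed, this is minimality in convex order. ■

**Corollary 9** *Under Assumptions 1 and 2, we have $\pi^*(\Sigma\ge K^*)=1$ and $\pi^*(\Sigma>K)=|\beta(K)|$ for $K\ge K^*$. If $K\le K^*$, then $\ell(K)=M-K$. If $K>K^*$, then*

$$\ell(K)=\int_K^\infty|\beta(k)|\,dk=M-K-J_K(\beta(K))>(M-K)^+.$$

*In the latter case, an optimal sub-replicating portfolio buys $w_i$ calls on asset $i$ at the strike $b_i(\beta(K))/w_i$ and sells $w_i$ puts at the strike $a_i(\beta(K))/w_i$.*

**Proof:** The law of $\Sigma$ and the portfolio are read from the preceding proof. For $K>K^*$, the restriction of $\pi^*$ to $\{\Sigma\le K\}$ couples $\mu^{\beta(K)}$. Hence $\mathsf E_{\pi^*}(K-\Sigma)^+=-J_K(\beta(K))>0$, and put-call parity gives the second formula. The first formula shows that $\ell(K)>0$. ■

## 3 Consequences

**Computation.** By Lemma 2, $\beta(K)$ solves a convex program in $n$ variables: minimize $\sum_it_i$ over $D$ subject to $H_i\le K$ for all $i$. It can also be found by the following iteration. Each round evaluates $n$ distribution functions and $n$ quantiles.

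**Algorithm Optimal_Strikes**

set $a=0$;
repeat {
  set $\beta_i=\mathsf P\big(X_i>K-\sum_{j\ne i}a_j\big)$ for all $i$;
  if $|\beta|>1$, then stop;
  set $a_j=Q_j(\beta_{-j})$ for all $j$;
}

**Proposition 10** *Let Assumptions 1 and 2 hold, and let $K\ge0$. If $K<K_0$, the algorithm stops and $\ell(K)=M-K$. Otherwise its iterates increase to $\beta(K)$, and $\ell(K)=M-K+\big(-J_K(\beta(K))\big)^+$.*

**Proof:** For $\beta\in D$, the inequality $H_i(\beta)\le K$ is equivalent to $\beta_i\ge\mathsf P(X_i>K-\sum_{j\ne i}a_j(\beta))$. Both updates are monotone, and $Q_j\ge0$. By induction, the iterates are positive, nondecreasing, and bounded by every element of $\mathfrak C_K$. So the algorithm cannot stop if $\mathfrak C_K$ is nonempty.

If it never stops, the iterates converge to a point of $D$. Consecutive iterates $\beta,\beta'$ satisfy $b_i(\beta')+\sum_{j\ne i}a_j(\beta)\le K$. By continuity the limit lies in $\mathfrak C_K$, so it equals $\beta(K)$. The formulas for $\ell(K)$ follow from Corollary 9. ■

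**Finitely many quotes.** Suppose now that only finitely many calls are traded, at prices generated by marginals that satisfy Assumption 1. Let $p(K)$ be the largest cost of a sub-replicating portfolio of these calls and cash. This is the value of the linear program in [5], and $p(K)\le\ell(K)$ by weak duality.

**Corollary 11** *Let Assumption 1 hold, let $K\ge0$, and suppose that the strike $0$ is quoted for every asset.*

*(a) If $K\le K^*$, then $p(K)=M-K$, whatever other strikes are quoted.*

*(b) If $K>K^*$ and the two strikes of Corollary 9 are quoted for every asset, then $p(K)=\ell(K)$.*

*(c) Suppose that, for each $i$, the price $S_i(T)$ has a density bounded by $\rho_i$, and the strikes $0,h,2h,\dots$ are quoted up to a level of at least $K/w_i$. Then*

$$0\le\ell(K)-p(K)\le\tfrac98h^2\sum_iw_i\rho_i.$$

**Proof:** Parts (a) and (b) follow from Corollary 9 and put-call parity.

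For (c), we move the optimal portfolio to the grid. Its strikes for asset $i$ lie in $[0,K/w_i]$. Replace the payoff of each short put by its linear interpolation on the grid. This lowers the portfolio payoff by a function with integral at most $h^2/8$ per option.

For a call with strike $k$, let $k_-$ be the largest grid point not above $k$. Replace its payoff $(y-k)^+$ by the function that equals $y-k$ for $y\ge k_-$, vanishes for $y\le k_--h$, and is linear in between. This lowers the payoff by a function with integral at most $h^2$.

On $[0,\infty)$, the new payoffs are spanned by cash and the quoted calls. The loss in cost on asset $i$ is at most $\frac98h^2w_i\rho_i$. ■

The experiments in [5] show that the computed bound can remain at $M-K$ while strikes are added. Corollary 11 identifies $K^*$ as the exact threshold beyond which suitable quotes improve on this value.

**Risk aggregation.** Let $\mathrm{VaR}_\alpha(\Sigma)=\inf\{x:\pi(\Sigma\le x)>\alpha\}$. Blanchet et al. [4, Theorem 2] prove the inequality "$\le$" in (12) below for arbitrary marginals. For $n\ge3$ they prove equality when the densities are all decreasing, or all increasing, beyond their $\alpha$-quantiles, and in certain cases of mutual exclusivity.

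**Corollary 12** *Under Assumption 1, for every $\alpha\in[0,1)$,*

$$\max_{\pi\in\Pi}\mathrm{VaR}_\alpha(\Sigma)=\inf_{\beta\ge0,\ |\beta|<1-\alpha}\ \frac1{1-\alpha-|\beta|}\sum_{j=1}^n\int_{\alpha+\beta_{-j}}^{1-\beta_j}Q_j(u)\,du. \tag{12}$$

**Proof:** Only "$\ge$" needs proof. Let $\alpha=0$. For $K>K^*$ we have $J_K(\beta(K))<0$, so the right side is less than $K$. It is therefore at most $K^*$, while $\Sigma\ge K^*$ under $\pi^*$.

For $\alpha>0$, consider the upper tails, whose quantile functions are $Q_j(\alpha+(1-\alpha)u)$. They are the laws of $\psi_j(-\chi(-Z))$, where $\chi(t)=\Phi^{-1}((1-\alpha)\Phi(t))$. We claim that $\chi$ is concave. With $\Lambda=\Phi/\Phi'$, differentiation gives

$$\chi'=\frac{\Lambda(\chi)}{\Lambda(t)},\qquad \chi''=\frac{\chi'}{\Lambda(t)}\big(\chi\Lambda(\chi)-t\Lambda(t)\big).$$

We have $\chi(t)\le t$, and $t\Lambda(t)$ has the positive derivative $\mathsf E[((t-Z)^+)^2]/\Phi'(t)$. This proves the claim.

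The upper tails therefore satisfy Assumption 1. Couple them on an event of probability $1-\alpha$ as in the case $\alpha=0$, and couple the lower parts arbitrarily. On that event, $\Sigma$ is at least the right side of (12). ■

## 4 Conclusion

For positive weights and marginals that are increasing convex transforms of the normal law, the sharp lower bound on a basket call has a simple form in every dimension. It is enforced by one call and one put per asset, and one joint distribution attains it at all strikes. For quotes generated by such marginals, this gives the limit of the linear programs in [5] as the strike grid is refined. It also explains the two-strike portfolios observed in [1].

Some questions remain. The coupling of the central parts is obtained by an existence argument, and we do not give a sampling method for it. Assumption 1 excludes marginals that are skewed to the left, and it excludes negative weights, so spread options on lognormal assets are not covered. It would be interesting to know how many strikes an optimal hedge needs in those cases.
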